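# Learning the Optimal Score Transformation in Backward Conformal Prediction for Every Size Constraint Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Conformal Prediction (BCP) fixes the size of a prediction set and reports a data-dependent miscoverage level. Liu, Zeng and Wei (2026) lower this level by transforming the scores. Their optimal transformation rests on stability and factorization conditions, and it depends on the unknown distribution. We remove both restrictions. For every size constraint rule, we find a transformation that minimizes the expected level among all levels that are post-hoc valid under exchangeability. We then turn any estimator of the label probabilities into an exactly valid procedure. With $K$ labels and $n$ calibration points, its expected level exceeds the optimum by at most $6\sqrt K\rho+68K/n$, where $\rho$ is a weighted squared Hellinger risk of the estimator. The bound does not depend on the size rule. We also prove a converse and determine the minimax rates over Hölder classes.

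## 1. Introduction

A classifier used for screening or triage often passes a shortlist to a person who can examine only a few candidates. Conformal prediction (Vovk et al., 2005) controls the error probability of such a list but leaves its length free. BCP (Gauthier et al., 2025b) lets the user prescribe the length, possibly as a function of the calibration data. It then reports a miscoverage level derived from an e-variable.

Liu et al. (2026) introduced ST-BCP, which reduces the expected level through a score transformation. Their optimality theorem (Theorem 3.5) identifies a step function $h^{opt}$ as the best monotone transformation for a surrogate objective. Two questions remain. First, the surrogate and its solution rely on conditions that can fail when the size rule reads the calibration labels. Second, $h^{opt}$ involves unknown conditional probabilities, and its computable substitute is only shown to improve on the identity.

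In this work, we answer both questions. The main obstacle is that a size rule may change its output completely when one label changes. The product laws generated by the true and estimated probabilities can also be nearly singular, so closeness of these laws cannot justify a plug-in method. Our idea is to compute Lagrange multipliers from the estimate and use them as a dual certificate for the true distribution. The resulting duality gap involves one label at a time and is quadratic in the estimation error.

Our contributions are the following:

1. We find the exactly optimal transformation for every distribution, sample size and size rule (Theorem 3.2). The expected level of $h^{opt}$ can be larger by a factor $\sqrt n/2$.
2. We learn this optimum with exact validity and a regret bound that is uniform over size rules (Theorem 3.4). A polynomial-time version has vanishing regret for every distribution.
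3. We show that learning the optimum is as hard as estimating the label probabilities, and we obtain matching upper and lower rates (Theorems 3.7 and 3.8).

## 2. Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $N=n+1$. We write $Z_i=(X_i,Y_i)$, $D=\{Z_1,\dots,Z_n\}$ and $(X,Y)=Z_N$. For a law $P$, put $\eta(y|x)=P(Y=y\mid X=x)$. All functions are measurable, and $0/0=0\cdot\infty=0$.

**Backward Conformal Prediction.** Fix a score $S(x,y)$, with ties between labels broken in advance. A *size rule* is any function $\mathcal T(D,x)\in\{1,\dots,K\}$ of the multiset $D$ and the feature $x$. Let $w(D,x)$ be the $(\mathcal T+1)$-th smallest score at $x$, or $\infty$ if $\mathcal T=K$. Define
$$C(D,x)=\{y:S(x,y)<w(D,x)\},\qquad M=\mathbb I(Y\notin C(D,X)),\qquad p(D,x)=\sum_{y\notin C(D,x)}\eta(y|x).$$

A *level* is a statistic $\alpha(D,X)\in[0,\infty]$. It may use the order of the data and an independent seed. It is *valid* if
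$$\mathbb E[M/\alpha]\le1\quad\text{for every exchangeable law of }(Z_1,\dots,Z_N).\tag{1}$$
This is the exact guarantee behind BCP (Gauthier et al., 2025a). It implies $\mathbb P(M=1,\ \alpha\le t)\le t$ for every $t>0$.

We measure efficiency under i.i.d. sampling from $P$:
$$V_n(P,\mathcal T)=\inf_{\alpha\text{ valid}}\mathbb E_P[\alpha],\qquad \operatorname{Reg}(\alpha)=\mathbb E_P[\alpha]-V_n(P,\mathcal T).$$
As in the objective of Liu et al., levels are not truncated at one. The constant level $1$ shows that $V_n\le1$.

**Score Transformation.** Given $h(s;D,x)\ge0$, let $h_N(y)=h(S(X,y);D,X)$ and $h_i^y=h(S(X_i,Y_i);D_i^y,X_i)$, where $D_i^y$ is $D$ with $Z_i$ replaced by $(X,y)$. Set
$$E(y,h)=\frac{Nh_N(y)}{\sum_{i\le n}h_i^y+h_N(y)},\qquad \tilde\alpha(h)=\max_{y\notin C(D,X)}\frac1{E(y,h)},$$
with $\max\emptyset=0$. This level is valid because $M/\tilde\alpha(h)\le E(Y,h)$. It is the ST-BCP level whenever ST-BCP returns $C(D,X)$, which is the regime in which Liu et al. optimize. This includes all *step transformations* $c(D,x)\mathbb I(s\ge w(D,x))$.

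Their optimal and computable transformations are
$$h^{opt}=\frac{\mathbb I(s\ge w(D,x))}{\sqrt{p(D,x)}},\qquad \mathbb I_w=w(D,x)\,\mathbb I(s\ge w(D,x)).$$
They derive $h^{opt}$ under three conditions:

- (P4) A candidate test point has a vanishing effect on the average transformed score.
- (P5) The expected ratio in their objective factorizes.
- (P6) The value $h(w;D,X)$ is bounded away from zero.

We use none of these.

## 3. Method

### 3.1 The General Formulation

For $\mathbf z=(z_1,\dots,z_N)$, let $C_i=C(\mathbf z_{-i},x_i)$ and $M_i=\mathbb I(y_i\notin C_i)$. Let $\mathbf z^{i,y}$ be $\mathbf z$ with its $i$-th label replaced by $y$.

An *array* $a$ consists of functions $a_i(\mathbf z)\in[0,\infty]$, $i\le N$, such that $a_i$ does not depend on $y_i$. Its *load* and *cost* are
$$L_a(\mathbf z)=\frac1N\sum_i\frac{M_i}{a_i},\qquad \operatorname{cost}(a)=\frac1N\sum_i\mathbb E_P[a_i(\mathbf Z)].$$
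The array is *feasible* if $L_a\le1$ everywhere.

**Lemma 3.1.**

*(a) Given a feasible array, shuffle the $N$ points uniformly and report the entry at the position of the test point. This level is valid, and its expectation is the cost.*

*(b) Given a valid level $\alpha$, let $1/\bar\alpha(D,x)$ be the average of $1/\alpha$ over the seed and the orderings of $D$. Then $\bar\alpha(\mathbf z_{-i},x_i)$ is a feasible array of cost at most $\mathbb E_P[\alpha]$. The step transformation $h=\mathbb I(s\ge w)/\bar\alpha$ satisfies $\tilde\alpha(h)\le\bar\alpha$.*

The proof is in Appendix A. Valid levels, feasible arrays and step transformations therefore have the same optimal value $V_n$.

### 3.2 Optimization of Score Transformation

**Theorem 3.2.** *For every $n$, $P$ and $\mathcal T$, some step transformation $h^*$ satisfies $\mathbb E_P[\tilde\alpha(h^*)]=V_n(P,\mathcal T)$. If $\eta>0$, one can take*
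$$h^*(s;D,x)=\frac{\mathbb I(s\ge w(D,x))}{\sqrt{\sum_{y\notin C(D,x)}\eta(y|x)\,\lambda(D\cup\{(x,y)\})}}.$$
*Here $\lambda\ge0$ is any symmetric function for which the array $a_i=\big(\sum_{y\notin C_i}\eta(y|x_i)\lambda(\mathbf z^{i,y})\big)^{1/2}$ satisfies*
$$L_a\le1\ \text{ everywhere},\qquad L_a=1\ \text{ where }\lambda>0.\tag{2}$$
*Such a function exists.*

Appendix B gives the proof, including the formula when $\eta$ has zeros. Compared with $h^{opt}$, each excluded label is weighted by the multiplier of the sample it would create.

**Remark 3.3.** Suppose $\mathcal T$ depends only on $x$ and $\eta>0$. Then $\lambda=\big(N^{-1}\sum_jM_j/\sqrt{p(x_j)}\big)^2$ gives $a_i=\sqrt{p(x_i)\lambda}$ whenever $M_i=1$, so (2) holds. The resulting level is $\tilde\alpha(h^{opt})$. Thus we recover the solution of Liu et al. for these rules, now as an optimum among all valid levels.

### 3.3 Learning the Transformation

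**Estimation Risk.** Let $m=\lceil n/2\rceil$. A *learner* maps $m$ observations to a positive function $\hat\eta(y|x)$, which need not sum to one. Its risk at an independent feature is
$$\rho_m(P)=\mathbb E\sum_y\ell\Big(\sqrt{\hat\eta(y|X)},\,\eta(y|X)\Big),\qquad \ell(g,q)=\frac{(g-\sqrt q)^2}{g}=g+\frac qg-2\sqrt q.$$

**Cross-Fitted Weights.** Put $\kappa=5\sqrt K$. Split the positions into the folds $\{1,\dots,m\}$ and $\{m+1,\dots,N\}$. For each fold $I$, fit $\hat\eta^I$ on the first $m$ points of the other fold. Let $u_i=\sqrt{\hat\eta^I(y_i|x_i)}$ for $i\in I$.

Let $\sigma_I$ be the smallest $\sigma\in\{0,\ 1/(|I|\sqrt K),\ 1/\kappa\}$ such that $|I|^{-1}\sum_{i\in I}(u_i+\sigma)^{-1}\le\kappa$. The value $1/\kappa$ always qualifies. The weights $g_i(\mathbf z)=u_i+\sigma_I$ then satisfy
$$\frac1N\sum_i\frac1{g_i(\mathbf z)}\le\kappa\quad\text{for every }\mathbf z.\tag{3}$$
For a function $\lambda\ge0$, define the array
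$$a_i[\lambda](\mathbf z)=\Big(\sum_{y\notin C_i}g_i(\mathbf z^{i,y})^2\,\lambda(\mathbf z^{i,y})\Big)^{1/2}.\tag{4}$$

> **Algorithm 1.**
>
> 1. Shuffle the $N$ points, and let $\iota$ be the position of the test point. The features stay fixed, and all functions below are tabulated over label vectors.
> 2. Set $r=\lceil n^{5/2}\rceil$, $\epsilon=r^{-1/5}$ and $\lambda_0\equiv\kappa^2$.
> 3. For $t=0,\dots,r-1$, compute $L_t=L_{a[\lambda_t]}$ and
> $$\lambda_{t+1}=\max\{\epsilon^2\kappa^2,\ \lambda_t+\epsilon^3\kappa^2(L_t-1)\}.$$
> 4. Set $\hat a_i=\big(r^{-1}\sum_{t<r}1/a_i[\lambda_t]\big)^{-1}$.
> 5. Return $C(D,X)$ and $\hat\alpha=\hat a_\iota$, evaluated at the observed calibration labels.

**Theorem 3.4 (main result).** *For every $n\ge1$, learner and size rule, the level $\hat\alpha$ is valid. For every $P$,*
$$\boxed{\ \mathbb E_P[\hat\alpha]\le V_n(P,\mathcal T)+6\sqrt K\,\rho_m(P)+\frac{68K}{n}.\ }$$
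*The same holds for $\tilde\alpha(\hat h)$, where $\hat h$ is the step transformation obtained from $\hat\alpha$ by Lemma 3.1(b).*

The proof is in Appendix C. A poor learner affects only efficiency, and the size rule does not appear in the error terms.

**Computation.** Algorithm 1 visits $K^N$ label vectors. Two variants avoid this.

**Corollary 3.5.**

*(a) Suppose $\mathcal T$ depends only on $x$. Form the weights from the shuffled binary data $(X_i,M_i)$, with the test indicator set to $1$. Then*
$$\hat\alpha=\frac{g_\iota}{N}\sum_j\frac{M_j}{g_j}$$
*is valid and has regret at most $9\rho_m^{\rm bin}+37/n$, where $\rho_m^{\rm bin}$ is the risk of the binary learner.*

*(b) For every size rule and integer $1\le b\le N/2$, a block version of Algorithm 1 is valid and has regret at most $6\sqrt K\rho_m(P)+85Kb^{-1/3}$. After shuffling, it uses one fit of the learner, $bK^{b-1}$ evaluations of $\mathcal T$, and $O(b^2K^{b+1})$ further operations.*

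**Corollary 3.6.** *Suppose the σ-field of the feature space is countably generated. There is a learner such that, for every $P$, the regret of Algorithm 1 tends to zero uniformly over size rules. The same holds for the block version with $b=\lfloor\log_Kn\rfloor$, which evaluates $\mathcal T$ only $O(n\log n)$ times.*

Both corollaries are proved in Appendix D.

### 3.4 Minimax Optimality

For a class $\mathcal P$ of laws, define
$$R_n(\mathcal P)=\sup_{S,\mathcal T}\ \inf_{\alpha\text{ valid}}\ \sup_{P\in\mathcal P}\operatorname{Reg}(\alpha),\qquad \rho_m^*(\mathcal P)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P}\rho_m(P).$$

**Theorem 3.7.** *If $\mathbb E_P\sqrt{\eta(y|X)}\ge\theta_0>0$ for all $y$ and all $P\in\mathcal P$, then*
$$\frac{\theta_0^5}{12K}\,\rho^*_{2n}(\mathcal P)-\frac2n\ \le\ R_n(\mathcal P)\ \le\ 6\sqrt K\,\rho^*_{\lceil n/2\rceil}(\mathcal P)+\frac{68K}n.$$

The proof is in Appendix E. It shows that the loss $\ell$ is intrinsic to the problem.

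Now fix $\beta>0$ and $H\ge2$. Let $\mathcal P_\tau$ contain the laws on $[0,1]^d\times\mathcal Y$ for which $\eta\ge\tau$ and every $\eta(y|\cdot)$ has $C^\beta$ norm at most $H$. The feature distribution is arbitrary.

**Theorem 3.8.** *Let $\bar\tau=\max\{\tau,n^{-\beta/(\beta+d)}\}$. For all $n\ge n_0$ and $0\le\tau\le1/(4K)$,*
$$R_n(\mathcal P_\tau)\asymp\bar\tau^{-3/2}\Big(\frac{\bar\tau}{n}\Big)^{2\beta/(2\beta+d)}.$$
*The constants and $n_0$ depend only on $K,\beta,d,H$. The lower bound already holds for $S(x,y)=y$ and each constant size $\mathcal T<K$. It also holds if (1) is required only under i.i.d. laws from $\mathcal P_\tau$.*

The proof is in Appendix F. The rate is $n^{-2\beta/(2\beta+d)}$ for fixed $\tau>0$ and slows to $n^{-\beta/(2\beta+2d)}$ at $\tau=0$. Throughout this range, the worst size rule has the same rate as a constant one.

## 4. Examples

We compare with the earlier transformations by direct calculation. For each fixed law below, our regret tends to zero by Corollary 3.6.

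**The Regret of $\mathbb I_w$ Need Not Vanish.** Let $\mathcal T=\mathcal T(x)<K$, with scores bounded away from zero and infinity. Independence gives
$$\mathbb E[\tilde\alpha(\mathbb I_w)]=\frac{1+n\,\mathbb E[wp]\,\mathbb E[1/w]}{N}.$$
By (10) in Appendix D, the regret tends to $\mathbb E[wp]\mathbb E[1/w]-(\mathbb E\sqrt p)^2$. By Cauchy–Schwarz, this is positive unless $w\sqrt p$ is almost surely constant.

**The Transformation $h^{opt}$ Can Lose a Factor $\sqrt n/2$.** Take no features, $S(y)=y$ and $\eta=(0,1-q,q,0)$. Let $\mathcal T(D)=1$ if $D$ contains a 4, and $\mathcal T(D)=2$ otherwise. Almost surely, the candidate $y=4$ gives $h_N(4)=q^{-1/2}$ and $h_i^4=1$ for all $i$. Hence $\tilde\alpha(h^{opt})\ge(1+n\sqrt q)/N$.

Consider instead the level equal to $(1+\#\{i\le n:Y_i=3\})/N$ if $D$ contains no 4, and to $\infty$ otherwise. On a sample with no 4, its load is $0$ or $1$. On any other sample, at most one entry is finite, and that entry is at least $1/N$. So this level is valid and $V_n\le(1+nq)/N$. At $q=1/n$, the ratio exceeds $\sqrt n/2$.

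**The Gap Persists for Uniform Labels.** Take three equally likely labels and $S(y)=y$. Let $\mathcal T(D)=1$ if $D$ has an even number of 2s, and $\mathcal T(D)=2$ otherwise. The corresponding heights of $h^{opt}$ are $c_1=\sqrt{3/2}$ and $c_2=\sqrt3$.

In either case, some excluded candidate completes $D$ to a sample with an odd number of 2s. In that sample the labels $1,2,3$ receive transformed scores $0,c_1,c_2$. Each parity has limiting probability $1/2$, so
$$\liminf_n\mathbb E[\tilde\alpha(h^{opt})]\ge\frac{c_1+c_2}{6}\Big(\frac1{c_1}+\frac1{c_2}\Big)>0.686.$$
Label 1 is never missed, so $(1+\#\{i\le n:Y_i\ge2\})/N$ is valid. Its mean tends to $2/3$. Thus our procedure eventually beats $h^{opt}$ here, although $h^{opt}$ is given $P$.

## 5. Related Work

BCP combines conformal e-prediction (Vovk, 2025) with post-hoc validity (Koning, 2023; Grünwald, 2024). The objective studied here, the reduction to step functions and the inverse square root weighting are due to Liu et al. (2026). Su et al. (2026) prove (1) for $\mathbb I_w$ under input-dependent constraints, together with its pointwise improvement over BCP. Meghrazi and Li (2026) extend BCP and $\mathbb I_w$ to covariate shift. Both works keep the transformation fixed.

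The closest other optimality theory is that of Koning and van Meer (2025). They optimize e-values against a specified alternative separately on each permutation orbit, and Lemma 3.1 uses the same orbit view of validity. Their utility is additive over candidate labels. The BCP level is a maximum over excluded labels, which couples different orbits. For fixed-level conformal prediction, asymptotic optimality of estimated scores is treated by Angelopoulos et al. (2024).

Our convex program has the form of minimum potential delay bandwidth sharing (Massoulié and Roberts, 2002). The iteration adapts dual subgradient methods with primal averaging (Nedić and Ozdaglar, 2009), and Lemma C.1 uses their standard telescoping argument. The rate calculations use progressive mixtures (Yang and Barron, 1999) and Assouad's method (Tsybakov, 2009). The transition at $n^{-\beta/(\beta+d)}$ has an analogue in density estimation near zero (Patschkowski and Rohde, 2016).

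## 6. Conclusion

The optimal ST-BCP transformation can be characterized and learned without any condition on the size rule. The price of learning it is governed by the risk of estimating the label probabilities.

**Limitations.** For general rules, our rate-optimal algorithm takes exponential time, and the polynomial-time version has only a logarithmic rate. We do not optimize the dependence on $K$ or study leave-one-out estimation. Our guarantee is (1), and we do not claim the Taylor-approximate bound $\mathbb P(M=1)\le\mathbb E[\alpha]$. By (10), that bound already fails at the optimum when $\mathcal T=\mathcal T(x)$, $p(X)$ is nonconstant and $n$ is large.

## A. Proof of Lemma 3.1

(a) Under exchangeability, the shuffled sample has the law of $\mathbf Z$ and is independent of the uniform test position. Hence $\mathbb E[M/\alpha]=\mathbb E[L_a]\le1$. The same argument gives $\mathbb E_P[\alpha]=\operatorname{cost}(a)$.

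(b) Apply (1) to a uniformly random ordering of a fixed $\mathbf z$. This gives $N^{-1}\sum_iM_i/\bar\alpha(\mathbf z_{-i},x_i)\le1$, which is feasibility. Jensen's inequality gives $\mathbb E_P[\bar\alpha]\le\mathbb E_P[\alpha]$.

Feasibility forces $\bar\alpha\ge1/N$ when $C\ne\mathcal Y$, and $h=0$ when $C=\mathcal Y$. So $h$ is finite. If $y\notin C$ and $\bar\alpha(D,X)<\infty$, then $1/E(y,h)$ equals $\bar\alpha(D,X)$ times the load of $D\cup\{(X,y)\}$. That load is at most one. ∎

## B. Proof of Theorem 3.2

**Duality.** Fix the features $\mathbf x$. For $\mu\in[0,\infty)^{\mathcal Y^N}$ with total mass $|\mu|$, put
$$W_i(\mathbf y_{-i})=\prod_{j\ne i}\eta(y_j|x_j),\qquad \mu_i(\mathbf y_{-i})=\sum_{y_i\notin C_i}\mu(\mathbf y),$$
$$\Psi(\mu)=\frac2N\sum_{i,\mathbf y_{-i}}\sqrt{W_i\mu_i}-|\mu|.$$
For a feasible array, $N^{-1}\sum_{i,\mathbf y_{-i}}\mu_i/a_i=\sum_{\mathbf y}\mu L_a\le|\mu|$. Its cost conditional on $\mathbf x$ therefore satisfies
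$$\frac1N\sum_{i,\mathbf y_{-i}}W_ia_i\ \ge\ \frac1N\sum_{i,\mathbf y_{-i}}\Big(W_ia_i+\frac{\mu_i}{a_i}\Big)-|\mu|\ \ge\ \Psi(\mu).\tag{5}$$

Define $a_i^\mu=\sqrt{\mu_i/W_i}$ if $W_i>0$, and $a_i^\mu=\infty$ otherwise. Suppose $a^\mu$ is feasible and has load one wherever $\mu>0$. Then both inequalities in (5) are equalities, so $a^\mu$ is optimal.

**Existence.** The function $\Psi$ is continuous and concave, with $\Psi(0)=0$. Cauchy–Schwarz gives $\Psi(\mu)\le2\sqrt{|\mu|}-|\mu|$. So its maximizers form a nonempty compact convex subset of $\{|\mu|\le4\}$.

Let $\mu$ be the maximizer of least Euclidean norm. It is unique, so it commutes with permutations of the sample. It is measurable in $\mathbf x$ by two applications of the measurable maximum theorem: the maximizers of a Carathéodory function over a measurable compact-valued correspondence form a measurable correspondence (Aliprantis and Border, 2006, Theorem 18.19).

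If $W_i>0$ and $C_i\ne\mathcal Y$, then $\mu_i>0$. Otherwise, adding a small $t$ to one summand of $\mu_i$ would increase $\Psi$ by at least $2\sqrt{W_it}/N-t>0$. Every term of $\Psi$ that is not identically zero is thus differentiable at $\mu$, and
$$\frac{\partial\Psi}{\partial\mu(\mathbf y)}=L_{a^\mu}(\mathbf y)-1.$$
These derivatives are nonpositive and vanish where $\mu>0$. So $a^\mu$ is optimal for each $\mathbf x$. Integrating over $\mathbf x$ and applying Lemma 3.1 gives $h^*$.

If $\eta>0$, substitute $\mu=\lambda\prod_j\eta(y_j|x_j)$. Then $a^\mu$ is the array in the theorem, and the optimality conditions become (2). Since $\lambda$ is symmetric, the averaging in Lemma 3.1 changes nothing. ∎

## C. Proof of Theorem 3.4

**Lemma C.1.** *For any $r\ge1$ and $\epsilon=r^{-1/5}$, the iterates satisfy, at every $\mathbf z$,*
$$\lambda_t\le\kappa^2,\qquad \frac1r\sum_{t<r}L_t\le1,\qquad \frac1r\sum_{t<r}\lambda_t(1-L_t)\le2\kappa^2r^{-2/5}.$$

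*Proof.* Write $\delta=\epsilon^2\kappa^2$ and $\xi=\epsilon^3\kappa^2$, and note that $\lambda_t\ge\delta$. If $M_i=1$, the sum in (4) includes $y=y_i$, so $a_i[\lambda_t]\ge g_i\sqrt{\lambda_t}$. By (3),
$$L_t\le\kappa/\sqrt{\lambda_t}\le1/\epsilon.$$
If $\lambda_t\le\kappa^2$, it follows that
$$\xi(L_t-1)\le\epsilon^2\kappa\,(\kappa-\sqrt{\lambda_t})\le\kappa^2-\lambda_t.$$
This proves the first claim by induction. The second follows from $\xi\sum_{t<r}(L_t-1)\le\lambda_r-\lambda_0\le0$.

Next, $(L_t-1)^2\le1+(1/\epsilon-1)L_t$, so $\sum_{t<r}(L_t-1)^2\le r/\epsilon$. The update also gives
$$(\lambda_{t+1}-\delta)^2\le\big(\lambda_t-\delta+\xi(L_t-1)\big)^2.$$
Expanding and summing yields $2\xi\sum_{t<r}(\lambda_t-\delta)(1-L_t)\le\kappa^4+\xi^2r/\epsilon$. Therefore
$$\frac1r\sum_{t<r}\lambda_t(1-L_t)\le\delta+\frac{\kappa^4}{2\xi r}+\frac{\xi}{2\epsilon}=2\kappa^2\epsilon^2.\qquad∎$$

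Since $L_{\hat a}=r^{-1}\sum_{t<r}L_t$, the array $\hat a$ is feasible and $\hat\alpha$ is valid. For the regret bound, we may assume $\rho=\rho_m(P)<\infty$. Define
$$\Gamma_i=\kappa\,\mathbb E\sum_y\ell\big(g_i(\mathbf Z^{i,y}),\eta(y|X_i)\big).$$

**Lemma C.2.** *If $i$ lies in a fold $I$ of size $k$, then $\Gamma_i\le6\sqrt K\rho+9K/k$.*

*Proof.* Changing $Y_i$ does not change $\hat\eta^I$. Since $\ell(u+\sigma,q)\le\ell(u,q)+\sigma$,
$$\Gamma_i\le\kappa\rho+\kappa K\,\mathbb E\max_y\sigma_I(\mathbf Z^{i,y}).\tag{6}$$
On the unmodified sample, let $\eta_j=\eta(Y_j|X_j)$ and
$$A=\frac1k\sum_{j\in I}\frac2{\sqrt{\eta_j}},\qquad B=\frac1k\sum_{j\in I}\Big(\frac1{u_j}-\frac2{\sqrt{\eta_j}}\Big)_+.$$
The summands of $A$ are i.i.d., with mean at most $2\sqrt K$ and second moment at most $4K$. Chebyshev's inequality gives $\mathbb P(A>3\sqrt K)\le4/k$. Since $(q/u-2\sqrt q)_+\le\ell(u,q)$, we also have $\mathbb E[B]\le\rho$. Thus $\mathbb P(B>\sqrt K)\le\rho/\sqrt K$.

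Outside these two events, $k^{-1}\sum_{j\in I}1/u_j\le4\sqrt K$. After any change of label $i$, the shift $1/(k\sqrt K)$ limits that term's contribution to the average to $\sqrt K$. So this shift qualifies for every $y$. In all cases $\sigma_I\le1/\kappa$. Substituting in (6),
$$\Gamma_i\le5\sqrt K\rho+\frac{5K}k+K\Big(\frac4k+\frac\rho{\sqrt K}\Big).\qquad∎$$

The next lemma uses the computed multipliers as a certificate for the true law.

**Lemma C.3.** *Let $0\le\lambda\le\kappa^2$ be any function of $\mathbf z$, and let $a=a[\lambda]$. For every array $a'$,*
$$\operatorname{cost}(a)\le\operatorname{cost}(a')+\frac1N\sum_i\Gamma_i+\mathbb E[\lambda(1-L_a)]+\kappa^2\,\mathbb E(L_{a'}-1)_+.\tag{7}$$

*Proof.* The cost of $a$ is finite because $g\le\ell(g,q)+2$ for $q\le1$. Also, $\lambda L_a\le\kappa^2$ by (3). Define $v_i\ge0$ by
$$v_i^2=\mathbb E[\lambda M_i\mid\mathbf X,\mathbf Y_{-i}]=\sum_{y\notin C_i}\eta(y|X_i)\,\lambda(\mathbf Z^{i,y}).$$
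Since $a_i'$ does not depend on $Y_i$, we have $\mathbb E[\lambda L_{a'}]=N^{-1}\sum_i\mathbb E[v_i^2/a_i']$, and likewise for $a$. Hence
$$\begin{aligned}\operatorname{cost}(a')+\mathbb E[\lambda L_{a'}]&\ge\frac2N\sum_i\mathbb E[v_i],\\ \operatorname{cost}(a)+\mathbb E[\lambda L_a]&=\frac2N\sum_i\mathbb E[v_i]+\frac1N\sum_i\mathbb E\frac{(a_i-v_i)^2}{a_i}.\end{aligned}\tag{8}$$

Fix $i$, and write $\lambda_y=\lambda(\mathbf Z^{i,y})$, $g_y=g_i(\mathbf Z^{i,y})$ and $\eta_y=\eta(y|X_i)$. The reverse triangle inequality for the Euclidean norm gives
$$(a_i-v_i)^2\le\sum_{y\notin C_i}\lambda_y(g_y-\sqrt{\eta_y})^2.$$
Moreover, $a_i\ge g_y\sqrt{\lambda_y}$ for each $y\notin C_i$. Dividing term by term,
$$\frac{(a_i-v_i)^2}{a_i}\le\sum_{y\notin C_i}\sqrt{\lambda_y}\,\ell(g_y,\eta_y)\le\kappa\sum_y\ell(g_y,\eta_y).\tag{9}$$
If $a_i=0$, then $v_i=0$ and (9) still holds. Combining (8), (9) and $\lambda(L_{a'}-1)\le\kappa^2(L_{a'}-1)_+$ gives (7). ∎

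To finish, apply (7) to each $\lambda_t$ with an optimal feasible $a'$, so that the last term vanishes. A harmonic mean is at most the arithmetic mean. Averaging over $t$ and using Lemmas C.1 and C.2,
$$\operatorname{cost}(\hat a)\le V_n+6\sqrt K\rho+\frac{9K}m+50Kr^{-2/5}\le V_n+6\sqrt K\rho+\frac{68K}n.$$
Lemma 3.1 transfers this bound to $\hat\alpha$ and $\tilde\alpha(\hat h)$. ∎

## D. Proofs of Corollaries 3.5 and 3.6

**Corollary 3.5(a).** Put $\theta=\mathbb E\sqrt{p(X)}$. A valid level has $\mathbb E[p(X)/\alpha]\le1$, so $\mathbb E[\alpha]\ge\theta^2$ by Cauchy–Schwarz. For $\gamma>0$, the array
$$a_i'=\frac1N\Big(1+\sum_{j\ne i}M_j\,\frac{\sqrt{p(x_i)}+\gamma}{\sqrt{p(x_j)}+\gamma}\Big)$$
has load $0$ or $1$, and its cost is at most $1/N+\theta(\theta+\gamma)$. Letting $\gamma\downarrow0$ gives
$$\theta^2\le V_n\le\theta^2+1/N.\tag{10}$$

Now regard the $M_i$ as binary labels, with label 1 always excluded. Let $\lambda=(N^{-1}\sum_jM_j/g_j)^2$, which is at most $\kappa^2$ by (3). The array $a[\lambda]$ gives the stated level. Its load is $1$ where $\lambda>0$ and $0$ elsewhere, so it is feasible and $\lambda(1-L_a)=0$.

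Apply Lemmas C.2 and C.3 with $K=2$ and the comparator $a'$, and let $\gamma\downarrow0$. The regret is at most $6\sqrt2\rho_m^{\rm bin}+18/m+1/N$, which implies the claim. ∎

**Corollary 3.5(b).** Shuffle the sample subject to the test point being uniform among the first $b$ positions. Use the single fold $\{1,\dots,b\}$ and train on the last $m$ points. Average loads and costs over $i\le b$ only, and run $r=b$ rounds. Only the first $b$ labels are varied, which gives the operation counts. Lemma 3.1(a) and Lemmas C.1–C.3 hold for these averages with the same proofs. In particular, the level is valid.

By Theorem 3.2 and Lemma 3.1, there is an optimal feasible array of the form $\alpha^*(\mathbf z_{-i},x_i)$ for the full problem, with $\alpha^*$ symmetric. Take $a_i'=\alpha^*(\mathbf z_{-i},x_i)+\gamma$ in (7).

Given the unordered sample, $(M_i/a_i')_{i\le b}$ is drawn without replacement from $N$ numbers in $[0,1/\gamma]$ whose mean is at most one. Its average has variance at most $1/(\gamma b)$. Hence $\mathbb E(L_{a'}-1)_+\le(\gamma b)^{-1/2}$. With $\gamma=b^{-1/3}$, the regret is at most
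$$6\sqrt K\rho_m+\frac{9K}b+50Kb^{-2/5}+(1+25K)b^{-1/3}\le6\sqrt K\rho_m+85Kb^{-1/3}.\qquad∎$$

**Corollary 3.6.** It suffices to find a learner with $\rho_m(P)\to0$ for every $P$. Choose nested finite partitions that generate the σ-field, with $J_m=o(m)$ cells at step $m$. Suppose the cell of $x$ holds $k$ training points, of which $k_y$ have label $y$. Set $\hat\eta(y|x)=(k_y+1)/(k+1)$.

Let $\bar\eta$ be the cell average of $\eta$. For $U\sim\operatorname{Bin}(k,q)$,
$$\mathbb E\frac{q(k+1)}{U+1}=1-(1-q)^{k+1}\le1.$$
Conditionally on the cell and on $k$, Jensen's inequality therefore gives
$$\mathbb E\sqrt{\hat\eta}\le\sqrt{\bar\eta}+(k+1)^{-1/2},\qquad \mathbb E\frac{\eta}{\sqrt{\hat\eta}}=\mathbb E\frac{\bar\eta}{\sqrt{\hat\eta}}\le\sqrt{\bar\eta}.$$
The same binomial identity, summed over cells, gives $\mathbb E[1/(k+1)]\le J_m/m$. Thus
$$\rho_m(P)\le2\sum_y\mathbb E\Big[\sqrt{\bar\eta(y|X)}-\sqrt{\eta(y|X)}\Big]+K\sqrt{J_m/m}.$$
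This tends to zero by martingale convergence and bounded convergence. ∎

## E. Proof of Theorem 3.7

**Lemma E.1.** *Let $\mathcal T=\mathcal T(x)$ and $\theta_0\in(0,1]$. From any level $\alpha$ one can construct an estimator $\hat g>0$ based on $2n$ observations such that*
$$\mathbb E\,\ell(\hat g(X),p(X))\le12\,\theta_0^{-5}\big(\operatorname{Reg}(\alpha)+2/n\big)$$
*for every $P$ with $\mathbb E_P[M/\alpha]\le1$ and $\theta=\mathbb E_P\sqrt{p(X)}\ge\theta_0$.*

*Proof.* Averaging $1/\alpha$ over the seed preserves $\mathbb E[M/\alpha]$ and does not increase the mean. So we may take $\alpha$ deterministic. Put $\Delta=\mathbb E[\alpha]+1/n-\theta^2$, which we may assume finite. By Cauchy–Schwarz and (10),
$$1/n\le\Delta\le\operatorname{Reg}(\alpha)+2/n.$$
Expanding the square and using $\mathbb E[p/\alpha]\le1$ gives
$$\mathbb E\frac{(\alpha+1/n-\theta\sqrt p)^2}{\alpha+1/n}\le\Delta.$$
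Let $A=\min\{\alpha+1/n,1\}$ and $F=(A-\theta\sqrt p)^2/A$. The map $t\mapsto(t-\theta\sqrt p)^2/t$ increases for $t\ge1$, so $\mathbb E[F]\le\Delta$. Since $A\le1$, also $\mathbb E(A-\theta\sqrt p)^2\le\Delta$.

Let $U$ be the average of $A(D,\cdot)$ over the features of the other $n$ observations. Conditioning on $D$,
$$\mathbb E(U-\theta^2)^2\le\frac1{4n}+\Delta\le2\Delta.$$
Put $\hat\theta=\max\{\sqrt U,\theta_0\}$. Then $|\hat\theta-\theta|\le1$ and $\mathbb E(\hat\theta-\theta)^2\le2\Delta/\theta_0^2$.

Take $\hat g=A/\hat\theta$. Since $\theta^2p/A\le F+2$,
$$\ell(\hat g,p)=\frac{(A-\hat\theta\sqrt p)^2}{\hat\theta A}\le\frac2{\theta_0}\Big[F+(\hat\theta-\theta)^2\frac pA\Big]\le\frac2{\theta_0}\Big[F+\frac{F+2(\hat\theta-\theta)^2}{\theta_0^2}\Big].$$
The expectation is at most $12\Delta/\theta_0^5$. ∎

For each label $y$, choose a score that always ranks $y$ last, and take $\mathcal T=K-1$. Then $p=\eta(y|\cdot)$. Apply Lemma E.1 to a level arbitrarily close to minimax for this rule, and set $\hat\eta(y|\cdot)=\hat g^2$. Summing over $y$ gives $\rho_{2n}^*\le12K\theta_0^{-5}(R_n+2/n)$. The upper bound is Theorem 3.4. ∎

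## F. Proof of Theorem 3.8

Let $\delta=(\bar\tau/n)^{\beta/(2\beta+d)}$, so the claimed rate is $\psi=\delta^2\bar\tau^{-3/2}$. From the definition of $\bar\tau$,
$$\delta\le\bar\tau\le\tau+\delta,\qquad \frac{\delta^{-d/\beta}}n=\frac{\delta^2}{\bar\tau},\qquad n\psi\ge n^{d/(2\beta+d)}.$$
Take $n$ large enough that $\bar\tau\le1/(4K)$. Implicit constants depend only on $K,\beta,d,H$.

**Upper Bound.** A $C^\beta$ ball on $[0,1]^d$ has sup-norm metric entropy $O(\delta^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So the admissible conditional laws have a $\delta$-net $\mathcal N$, consisting of admissible laws, with $\log|\mathcal N|\lesssim\delta^{-d/\beta}$.

Replace each $q\in\mathcal N$ by $q'=(q+\delta)/(1+K\delta)$. Every $q'$ is at least $\bar\tau/(K+1)$, and some $q'$ is within $(K+1)\delta$ of $\eta$. For that $q'$, at every $x$,
$$\mathrm{KL}(\eta\|q')\le\chi^2(\eta\|q')\lesssim\delta^2/\bar\tau.$$

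Put the uniform prior on the laws $q'$. Let $\hat\eta$ be the average of the Bayes predictive laws after $0,\dots,m$ observations. The mixture likelihood is at least $1/|\mathcal N|$ times each component. The chain rule and convexity of KL therefore give
$$\mathbb E\,\mathrm{KL}(\eta\|\hat\eta)\le\min_{q'}\mathbb E\,\mathrm{KL}(\eta\|q')+\frac{\log|\mathcal N|}{m+1}\lesssim\frac{\delta^2}{\bar\tau}.$$
Now $\hat\eta\ge\bar\tau/(K+1)$ and $\sum_y(\sqrt{\hat\eta}-\sqrt\eta)^2\le\mathrm{KL}(\eta\|\hat\eta)$. Hence $\rho_m\lesssim\psi$, and Theorem 3.4 gives $R_n\lesssim\psi$.

**Lower Bound.** Let $X$ be uniform, $S(x,y)=y$ and $\mathcal T\equiv T<K$. Fix two smooth functions with values in $[0,1]$:

- $\chi$ vanishes when the first coordinate is at most $1/2$, and equals one when it is at least $3/4$.
- $\phi$ has compact support in $(0,1)^d$ and equals one on $[1/4,3/4]^d$.

Let $\zeta=1/(2\lceil\delta^{-1/\beta}\rceil)$, so that $\zeta^\beta\le\delta\lesssim\zeta^\beta$. Divide $[0,1/2]^d$ into cubes of side $\zeta$ with lower corners $t_j$. For each binary vector $\omega$, set
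$$p_\omega(x)=K\bar\tau+c\chi(x)+c\zeta^\beta\sum_j\omega_j\,\phi\Big(\frac{x-t_j}\zeta\Big).$$
Choose the constant $c\le1/4$ so that the nonconstant part has $C^\beta$ norm at most one. Then $K\bar\tau\le p_\omega\le1/2$.

Spread mass $p_\omega$ equally over the labels $y>T$, and the remaining mass equally over the others. The resulting laws belong to $\mathcal P_\tau$ and satisfy $\mathbb E\sqrt{p_\omega(X)}\ge\sqrt c/4$.

If two vectors $\omega$ differ in one coordinate, the KL divergence between their $2n$-sample laws is at most
$$2n\,\zeta^d\,\frac{2c^2\zeta^{2\beta}}{K\bar\tau}\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

On the central part of cube $j$, the function $p_\omega$ equals $q_0=K\bar\tau$ or $q_1=q_0+c\zeta^\beta\le2q_0$, according to $\omega_j$. For every $g>0$,
$$\ell(g,q_0)+\ell(g,q_1)\ge\frac{(\sqrt{q_1}-\sqrt{q_0})^2}{2\sqrt{q_1}}\gtrsim\psi.\tag{11}$$
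Indeed, both terms increase for $g\ge\sqrt{q_1}$, so it suffices to consider $g\le\sqrt{q_1}$. The two numerators always sum to at least $(\sqrt{q_1}-\sqrt{q_0})^2/2$.

For each $j$, pair the vectors that differ only at $j$. Integrate (11) over the central part of cube $j$ and against the minimum of the two sample laws, which has mass at least $3/4$. The central parts have total volume $4^{-d}$. Summing over $j$ and averaging over $\omega$, every estimator satisfies
$$\max_\omega\mathbb E_\omega\,\ell(\hat g(X),p_\omega(X))\gtrsim\psi.$$

By Lemma E.1, any level satisfying (1) under these laws has $\max_\omega\operatorname{Reg}(\alpha)+2/n\gtrsim\psi$. Since $n\psi\to\infty$ uniformly in $\tau$, the term $2/n$ is absorbed for $n\ge n_0$. ∎
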